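# The Price of Hard Assignments: A $K^3$ Threshold for Hartigan's $k$-Means Algorithm in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartigan's $k$-means algorithm escapes the freezing that disables Lloyd's algorithm in high dimensions, and in experiments with few clusters it competes with semidefinite programming (SDP). We prove that with many clusters it has a failure regime of its own. For a Gaussian mixture with $K$ components, SDP recovers every label once a natural signal-to-noise ratio reaches order $K^2$. For Hartigan's algorithm, started from a random partition, we find a transition at $K^3$. Let $K$ be a small power of the sample size $n$. Polynomially below the transition, the clusters stay asymptotically independent of the classes for order $\log n/\log\log n$ sweeps, in each of $e^K$ restarts. Just above it, half a sweep raises their purity from $1/K$ to $K^{-o(1)}$. The lower bound applies to the unmodified sequential algorithm, which reuses the same data in every sweep.

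## 1. Introduction

The two classical heuristics for $k$-means are due to Lloyd (1982) and Hartigan (1975). Lederman et al. (2026) showed that they behave very differently on noisy, high-dimensional data. In Lloyd's algorithm a sample attracts its own centroid so strongly that almost every partition is a fixed point. Hartigan's rule cancels this self-influence, and with two classes in sufficiently high dimension it has no incorrect fixed points.

In their experiments Hartigan's algorithm also performed about as well as spectral clustering and SDP. They asked whether it has SDP-like recovery guarantees, and they left the theory for $K>2$ open. A positive answer would be valuable, because a sweep of Hartigan's algorithm costs only $O(ndK)$ operations.

We study the two questions together. When $K$ is large, committing each sample to one cluster discards most of the signal. Over any bounded or slowly growing number of sweeps, the loss relative to SDP is a factor $K^{1+o(1)}$ in the required dimension.

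### 1.1 Main Results

Consider $n$ samples in $\mathbb R^d$ from $K$ equally likely classes, with centers drawn from $\mathcal N(0,\tau^2\mathrm{Id})$ and noise covariance $\sigma^2\mathrm{Id}$. Put
$$\mathrm{SNR}=nd\,\tau^4/\sigma^4 .$$
The *purity* of a partition is the probability that a random sample and a random member of its cluster belong to the same class. It is at least $1/K$, and it equals $1$ for the true partition. The following is a special case of Theorems 3.8 and 3.11.

**Theorem 1.1 (The $K^3$ threshold).** *Let $K=\lfloor n^\alpha\rfloor$, where $\alpha>0$ is fixed and smaller than an absolute constant. Let $d\ge n^2$, fix $\delta>0$, and run Hartigan's algorithm from a random partition. With high probability:*

1. *If $\mathrm{SNR}\le K^{3-\delta}$, every partition visited in the first $c_{\alpha,\delta}\log n/\log\log n$ sweeps has purity $(1+o(1))/K$.*
2. *If $K^{3+\delta}\le\mathrm{SNR}\le n^{2/3}$, every partition visited from the middle of the first sweep until termination has purity $K^{-o(1)}$.*

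Up to logarithmic factors, three scales are now visible.

| Method | SNR | Reference |
|---|---|---|
| Global minimizer of the $k$-means loss | $K$ | Even et al. (2024) |
| SDP relaxation | $K^2$ | Giraud and Verzelen (2019) |
| Hartigan's algorithm, any fixed number of sweeps | $K^3$ | Theorems 3.8 and 3.11 |

At $\mathrm{SNR}=K^{5/2}$, for example, SDP makes no errors, while Hartigan's algorithm does no better than guessing throughout the stated number of sweeps. We do not prove that the failure persists beyond this horizon.

### 1.2 The Mechanism

Here is the heuristic behind the exponent. Normalize the inner products between samples to have unit noise. Classmates then have an excess inner product $\kappa=\tau^2\sqrt d/\sigma^2$. Suppose that a cluster of size $m=n/K$ contains $M$ surplus members of some class. For that class, the cluster's score rises by $\kappa M/\sqrt m$ standard deviations.

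This shift matters only when the cluster is close to winning, which has probability about $1/K$. The class has $m$ members, so in one sweep the surplus recruits about $\lambda M$ of them, where
$$\lambda=\frac{\kappa\sqrt m}{K}=\sqrt{\frac{\mathrm{SNR}}{K^3}}. \tag{1}$$
A spectral method instead compares a signal eigenvalue $\kappa m$ with noise of norm $\sqrt n$. That ratio is $\lambda\sqrt K$.

The difficulty is that, after the first sweep, the clusters have been fitted to the noise. The scores are no longer Gaussian, cluster sizes may drift apart, and near-ties could accumulate and amplify the signal. We control these effects without solving the dynamics.

### 1.3 Prior Art

Telgarsky and Vattani (2010) and Slonim et al. (2013) compare the fixed points of the two algorithms. Lederman et al. (2026) give the two-class guarantee described above. Recovery by Lloyd-type iterations from a warm start is studied by Lu and Zhou (2016) and Ndaoud (2022); the latter also removes self-influence. Giraud and Verzelen (2019) analyze the SDP of Peng and Wei (2007). Even et al. (2024) give low-degree evidence that $K^2$ is the polynomial-time threshold in our regime. Our lower bound applies above that threshold.

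Gaps between local dynamics and the best efficient algorithms are known for tensor PCA (Ben Arous et al., 2020) and planted clique (Chen et al., 2023). They are predicted for planted coloring (Angelini and Ricci-Tersenghi, 2023). The amplification of a random imbalance by sequential greedy assignment, which drives our upper bound, appears in Condon and Karp (2001).

We use the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), in its orthogonal form (Rangan et al., 2019). The closest work in method is Dandi et al. (2025). They describe a fixed number of sweeps in a spin glass when each of finitely many blocks is updated in parallel, and they conjecture that the small-block limit describes sequential updates. In our argument blocks appear only in the proof. We condition on one block at a time and bound all the update rules that the rest of the system could induce on it.

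## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbf e_\ell$ for the standard basis vectors. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ may change from line to line, $n$ is large, and "w.h.p." means with probability tending to one.

### 2.1 The Observational Model

**Model 2.1.** The observations are $x_i=\mu_{z_i}+\xi_i$ for $i\in[n]$. The centers $\mu_1,\dots,\mu_K\sim\mathcal N(0,\tau^2\mathrm{Id})$, the noise vectors $\xi_i\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and the uniform labels $z_i\in[K]$ are all independent.

We rescale so that $\sigma=1$, and define $m,\kappa,\lambda$ as in Section 1.2. Throughout, $n\to\infty$ and
$$K\ge(\log n)^{100},\qquad n\ge K^A,\qquad d\ge K^An, \tag{2}$$
where $A$ is a sufficiently large absolute constant.

The symbol $\varepsilon$ denotes any quantity of size at most $K^{C-cA}$, with $c,C$ absolute. It absorbs fixed powers of $K$ and of $\log n$. Since $A$ is chosen last, $\varepsilon$ is smaller than any power of $K$ that the proofs require.

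### 2.2 The $k$-Means Problem and Hartigan's Algorithm

A partition into clusters $C_1,\dots,C_K$, with sizes $c_j$ and centroids $\widehat\mu_j$, has loss $\sum_j\sum_{i\in C_j}\|x_i-\widehat\mu_j\|^2$.

The algorithm starts from independent uniform assignments $J_i^0\in[K]$. A *sweep* visits $1,\dots,n$ in order. A sample that is alone in its cluster stays there. Any other sample is removed from its cluster and inserted where the loss increases least. We say that sample $i$ *chooses* cluster $J_i^t$ in sweep $t$, whether or not it moves. Once the algorithm has converged, further sweeps change nothing.

### 2.3 Additional Notation

Let $N_{j\ell}=|\{i\in C_j:z_i=\ell\}|$. The purity is
$$\mathrm{Pur}=\frac1n\sum_{j,\ell}\frac{N_{j\ell}^2}{c_j}=\frac1K+\frac1n\sum_{j,\ell}\frac{(N_{j\ell}-c_j/K)^2}{c_j}.$$
For an $n\times n$ matrix $G$, let $\overline G(I,I')$ be the average of its entries over $I\times I'$.

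## 3. Analytical Apparatus

We first express Hartigan's rule through the Gram matrix, and then treat the two sides of the threshold. All proofs are in the appendices.

### 3.1 Scores

**Lemma 3.1 (Gram matrix and scores).** *Let $\lambda\le n^{1/3}$ and $d'=d-K+1$. After a translation, the Gram matrix of the data is $d'\mathrm{Id}+\sqrt{d'}\,G$, where*
$$G_{ii'}=\kappa\langle h_i,h_{i'}\rangle+W_{ii'},\qquad W=(\Xi\Xi^\top-d'\mathrm{Id})/\sqrt{d'} .$$
*Given the centers, the pairs $(z_i,h_i)$ are i.i.d., and $h_i\in\mathbb R^K$ has mean zero and coordinates summing to zero. The matrix $\Xi$ is an independent $n\times d'$ standard Gaussian matrix. W.h.p., for all $i,i'$,*
$$\|h_i-(\mathbf e_{z_i}-\mathbf 1/K)\|\le\varepsilon/\sqrt\lambda,\qquad |G_{ii'}|,|W_{ii'}|\le\log n,\qquad\|W\|\le C\sqrt n .$$
*The algorithm never decreases $\Psi=\sum_jc_j\overline G(C_j,C_j)$. It inserts $i$ into the cluster $I$ with the largest score*
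$$v(i,I)=\overline G(i,I)-\tfrac12\overline G(I,I)+O(\log n/|I|). \tag{3}$$

### 3.2 Analysis Below the Threshold

In this section $T\ge1$ may depend on $n$, and
$$K\ge(\log n)^{100T},\qquad\lambda\le(\log n)^{-5T}. \tag{4}$$
Put $B=K^{60}$ and $c_0=n/K^{20}$, and cut $[n]$ into consecutive *blocks* of length $B$. We assume that $2B$ divides $n$. Otherwise, use lengths between $B$ and $2B$ and weight each block by its length.

Let $D_{j\ell}$ be the largest value of $|N_{j\ell}-c_j/K|$ seen so far, and let $D=\sum_{j,\ell}D_{j\ell}$. We *stop* the run at the first block boundary where $D\ge n/K^{14}$, or after $T$ sweeps. From now on $D_{j\ell}$ and $D$ denote the values at stopping. Sums over sweeps $t$ and blocks $b$ include only pairs completed by then.

#### 3.2.1 A Single Block

Let $C_j^{t,b}$ be the part of cluster $j$ lying outside block $b$ while that block is processed in sweep $t$. Let $c_j^{t,b}$ be its size. We omit $b$ when it is fixed.

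**Lemma 3.2 (Decoupling).** *For each block $b$ one can construct independent standard Gaussian vectors $g_i\in\mathbb R^{KT}$, $i\in b$, independent of the labels and the initial partition, such that w.h.p. the following holds in all blocks. There are vectors $u_j^t$ and numbers $o_j^t(s,k)$ with*
$$\langle u_j^t,u_k^s\rangle=|C_j^t\cap C_k^s|+\mathbf 1\{(t,j)=(s,k)\}, \tag{5}$$
$$\Big|\sum_{i'\in C_j^t}W_{ii'}-\langle g_i,u_j^t\rangle-\sum_{s=0}^{t-1}o_j^t(s,J_i^s)\Big|\le\varepsilon\sqrt n\qquad(i\in b). \tag{6}$$

The offsets $o$ describe how the other samples have reacted to the block. They may be large, and they depend on the $g_i$. What matters is that they are few and are shared by all classes.

**Definition 3.3 (Block rule).** Fix a block and the realized values of $u$ and $o$. Call $(t,j)$ *small* if $c_j^t<c_0$. Given $g$, $j_0$, and a signal array $\beta=(\beta_j^t)$, let $j_t$ maximize
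$$f_j^t=\frac1{c_j^t}\Big(\langle g,u_j^t\rangle+\beta_j^t+\sum_{s<t}o_j^t(s,j_s)\Big)-\frac12\overline G(C_j^t,C_j^t)$$
over those $j$ for which $(t,j)$ is not small. For a fresh standard Gaussian $g$ and a uniform $j_0$, define
$$p_j^t(\beta)=\mathbb P(j_t=j),\qquad\chi_j^t(\beta)=\partial p_j^t/\partial\beta_j^t .$$
Both vanish for small pairs. The signal array of class $\ell$ is
$$\beta_j^t(\ell)=\kappa\big(|\{i\in C_j^t:z_i=\ell\}|-c_j^t/K\big).$$

The response $\chi$ measures the density of near-ties. The next lemma limits how quickly it can grow from one sweep to the next.

**Lemma 3.4 (Response of one block).** *For all offsets and all $\beta$, we have $\sum_j|\partial p_j^t/\partial\beta_k^s|\le2\chi_k^s$. If $(t,j)$ is not small, then*
$$\chi_j^t\le\frac{\min\{1,\ 3\sqrt{\log n}\,p_j^t+n^{-4}\}}{\sqrt{c_j^t}}+\sum_{1\le s<t}\sum_k\frac{|C_j^t\cap C_k^s|}{c_j^t}\,\chi_k^s . \tag{7}$$
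*In particular, $\chi_j^t\le2^T/\sqrt{c_0}$.*

Let $n_{j\ell}^{t,b}=|\{i\in b:z_i=\ell,\ J_i^t=j\}|$ and $n_j^{t,b}=\sum_\ell n_{j\ell}^{t,b}$.

**Lemma 3.5 (The algorithm follows the rule).** *W.h.p., all but $3KTc_0$ samples make exactly the choices that their block rule prescribes for the input $(g_i,J_i^0,\beta(z_i))$. Moreover, for all $t\ge0$, $j$ and $\ell$,*
$$\sum_b\Big|n_{j\ell}^{t,b}-\frac BKp_j^{t,b}(\beta^b(\ell))\Big|\le K^2c_0. \tag{8}$$

#### 3.2.2 All Blocks Together

A few very large clusters could amplify the signal faster than $K$ balanced ones. We exclude this, and then sum the responses.

**Lemma 3.6 (No large clusters).** *W.h.p., no cluster is chosen more than $2m(\log n)^{4T}$ times in any sweep of the stopped run.*

**Lemma 3.7 (Total response).** *W.h.p.,*
$$\chi:=\max_{t,j,\ell}\ \max_{0\le\theta\le1}\ B\sum_b\chi_j^{t,b}(\theta\beta^b(\ell))\le(\log n)^{4T}\sqrt m .$$

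**Theorem 3.8 (Main result: failure below $K^3$).** *Assume Model 2.1, (2) and (4). W.h.p., every partition visited during the first $T$ sweeps satisfies*
$$\frac1n\sum_{j,\ell}\Big|N_{j\ell}-\frac{c_j}K\Big|\le K^{-14}.$$
*This holds simultaneously for $\lfloor e^K\rfloor$ independent initial partitions on the same data.*

Consequently the purity is at most $1/K+K^{-14}$, and so is the accuracy under the best matching of clusters to classes. The mutual information between cluster and class is at most $\log(K\,\mathrm{Pur})\le K^{-13}$.

For comparison, let $\Delta$ be the minimum distance between centers, let $m_*$ be the smallest class size, and put $s^2=\min\{\Delta^2,m_*\Delta^4/d\}$. Giraud and Verzelen (2019, Theorem 1) show that if $s^2\ge Cn/m_*$, then w.h.p. the rounded SDP misclassifies a fraction at most $e^{-cs^2}$. Here $\Delta^2\sim2\tau^2d$ and $m_*\sim m$. Under (2), SDP therefore recovers the partition exactly whenever $\mathrm{SNR}\ge CK^2$.

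### 3.3 Analysis Above the Threshold

Now assume
$$(\log n)^{20}\le\lambda\le n^{1/3}. \tag{9}$$
Let $a\sim\sqrt{2\log K}$ be the expected maximum of $K$ independent standard Gaussians. Define $K\times K$ matrices $M$ and $X$, and numbers $\pi_j$, by
$$M_j=\sum_{i\in C_j}h_i,\qquad X=\frac{a\kappa}{\sqrt m}M,\qquad\pi_j=\frac{m^2}{c_j^2}\,\frac{\|X_j\|^2}{2a\lambda K}.$$
Rows correspond to clusters and columns to classes. Call a partition *early* if each cluster differs from its initial state in at most $m/\log^{10}n$ samples.

**Lemma 3.9 (A single visit).** *There is a filtration $(\mathcal F_i)$, with $\mathcal F_i$ determining the run before visit $i$, such that w.h.p. the following holds for all $i\le n/2$. The scores of sample $i$, multiplied by $\sqrt m$, equal*
$$\zeta_j+\frac1a\Big(\frac m{c_j}\langle h_i,X_j\rangle-\pi_j\Big)+O\Big(\frac{\log n}{\sqrt m}\Big). \tag{10}$$
*Given $\mathcal F_i$, the vector $\zeta$ is Gaussian and independent of $(z_i,h_i)$, with covariance $\mathrm{diag}(m/c_j)+\varepsilon$. Its conditional means are $O(\sqrt{\log n})$, and they are $O(\log^{-4}n)$ if the partition is early.*

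The entries of $X$ first grow exponentially. The largest ones then run away from the rest.

**Proposition 3.10 (Escape).** *Fix $\delta\in(0,1/30)$. W.h.p., at some visit $i_0=o(n)$, all entries of $X$ are $O(K)$, and at least $K^{1-5\delta}$ cells $(j,\ell)$ satisfy the following: $X_{j\ell}\ge cK$, and every other entry of row $j$ and of column $\ell$ is $O(1)$. The constants depend on $\delta$.*

**Theorem 3.11 (Main result: progress above $K^3$).** *Assume Model 2.1, (2) and (9), and fix $\delta\in(0,1/30)$. W.h.p., after $\lfloor n/2\rfloor$ visits, at least $K^{1-5\delta}/2$ classes can be matched to distinct clusters, each containing at least $m/3$ members of its class. From then until termination, $\mathrm{Pur}\ge K^{-11\delta}$.*

## 4. Discussion and Conclusions

Removing self-influence lets Hartigan's algorithm move in high dimensions, but it does not make the algorithm statistically efficient. A decision among $K$ clusters responds only to the few that nearly win. This costs a factor $K$ in SNR, and random restarts do not recover it. With two clusters the factor is a constant, so a two-class analysis cannot detect it.

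The results have three limitations.

- Theorem 3.8 covers at most $\log K/(100\log\log n)$ sweeps. We expect the failure to persist until convergence, but our bounds on cluster sizes and responses lose logarithmic factors in every sweep.
- Theorem 3.11 shows that the exponent $3$ cannot be improved. It does not give constant purity or exact recovery.
- The exponents in (2) are far from optimized, so the theorems make no quantitative prediction at moderate sizes. They also do not cover data-dependent seeding.

---

# Appendix

Appendix A lists standard tools and proves Lemma 3.1. Appendix B proves the lower bound, and Appendix C proves the upper bound.

## A. Standard Results and the Gram Matrix

We use the inequalities of Bernstein, Azuma and Freedman without restating them. We also use $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for positive semidefinite matrices.

**Fact A.1.** With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+t$ of $\sqrt N$.

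**Fact A.2.** Let $\log n\le L\le10n\log n$, and take a family of at most $e^L$ matrices $\Theta$, independent of $W$. With probability at least $1-2e^{-L/20}$, all of them satisfy
$$|\langle\Theta,W\rangle|\le2.1\,\|\Theta\|_F\sqrt L .$$
Indeed, diagonalize the symmetric part of $\Theta$. Lemma 1 of Laurent and Massart (2000), whose proof allows signed weights, gives $|\langle\Theta,W\rangle|\le2\|\Theta\|_F(\sqrt x+x/\sqrt{d'})$ except with probability $2e^{-x}$. Take $x=1.05L$.

**Fact A.3 (Vapnik and Chervonenkis, 1971).** Suppose that a class of events selects at most $S$ different subsets of any $2B$ points. Then its frequencies in $B$ i.i.d. samples are all within $\eta$ of their probabilities, except with probability $4Se^{-B\eta^2/8}$. Half-spaces in $\mathbb R^q$ select at most $(N+1)^{q+1}$ subsets of $N$ points.

**Fact A.4 (Yurinskii's coupling; Pollard, 2002, Chapter 10).** Let $Y_i\in\mathbb R^k$ be independent and centered, and put $x=k\eta^{-3}\sum_i\mathbb E\|Y_i\|^3$. Then $\sum_iY_i$ can be coupled with a centered Gaussian of the same covariance so that they differ by at most $3\eta$, except with probability $Cx(1+|\log x|/k)$.

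**Proof of Lemma 3.1.** Translate by the average $\overline\mu$ of the centers. The linear map $\mathbf e_\ell-\mathbf 1/K\mapsto\mu_\ell-\overline\mu$ on $\mathbf 1^\perp$ has singular values $\tau\sqrt d\,(1+O(\sqrt{K/d}))$. Use its polar decomposition to identify its range with $\mathbf 1^\perp$.

Let $h_i$ be the component of $x_i-\overline\mu$ in this range, divided by $(\kappa\sqrt{d'})^{1/2}$. The orthogonal components form the rows of $\Xi$. Since $\kappa\le1$ and $K\ge\log n$, w.h.p.
$$\max_i\|h_i-(\mathbf e_{z_i}-\mathbf 1/K)\|^2\le\frac{CK}{\kappa\sqrt d}=\frac C\lambda\sqrt{\frac md}.$$
The bounds on $G$ and $W$ follow from Facts A.1 and A.2.

The loss equals a constant minus $\sqrt{d'}\,\Psi$. Inserting $i$ into a cluster $I$ of size $c$ increases $\Psi/2$ by
$$v(i,I)=\frac c{c+1}\Big(\overline G(i,I)-\frac12\overline G(I,I)\Big)+\frac{G_{ii}}{2(c+1)},$$
which gives (3). ∎

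## B. Proofs Below the Threshold

Since $\lambda\le1$, Lemma 3.1 gives
$$G_{ii'}=W_{ii'}+\kappa\big(\mathbf 1\{z_i=z_{i'}\}-1/K\big)+\varepsilon/\sqrt n,\qquad\kappa\le K^{3/2}/\sqrt n. \tag{11}$$

### B.1 Proof of Lemma 3.2

Condition on the initial partition, the labels, the $h_i$, the rows of $\Xi$ outside $b$, and $\Gamma=\Xi_b\Xi_b^\top/d'$. By rotation invariance,
$$\Xi_b=\sqrt{d'}\,\Gamma^{1/2}PO,$$
where $P$ selects the first $B$ coordinates and $O$ is a Haar orthogonal matrix. The first $T$ sweeps read $O$ through only two kinds of products.

- A visit outside $b$ needs only the block's contributions to the centroids. These are determined by $O^\top P^\top\Gamma^{1/2}\mathbf 1_{s,k}$, where $\mathbf 1_{s,k}$ is the indicator of $\{i\in b:J_i^s=k\}$.
- The visits inside $b$ in sweep $t$ need only the conditioned variables and the vectors $\Xi_bv_j^t$, where $v_j^t=\Xi^\top\mathbf 1_{C_j^t}/\sqrt{d'}$. These are determined by $Ov_j^t$. The coordinates of $\Xi_bv_j^t$ are the sums in (6).

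Generate $O$ as these products are requested. At each stage, $O$ is known on a subspace $V$, with image $V'$, and is conditionally a uniform isometry from $V^\perp$ to $V'^\perp$.

For each request $Ov_j^t$, draw a fresh standard Gaussian vector in $\mathbb R^{d'}$. If $v_j^t\notin V$, map the direction of its component in $V^\perp$ to the direction of the Gaussian's component in $V'^\perp$. Answer the requests involving $O^\top$ symmetrically, using separate randomness.

Let $Z$ be the $d'\times KT$ matrix of fresh vectors drawn for the requests $Ov_j^t$, and let the $g_i$ be the rows of $PZ$. The matrix $Z$ is standard Gaussian and independent of the conditioned variables.

The space $V'$ always lies in the span of the columns of $Z$ and the vectors $P^\top\Gamma^{1/2}\mathbf 1_{s,k}$ requested so far. Hence
$$\sqrt{d'}\,Ov_j^t=Z\alpha_j^t+P^\top\Gamma^{1/2}w_j^t,\qquad w_j^t\in\mathrm{span}\{\mathbf 1_{s,k}:s<t\}, \tag{12}$$
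and so
$$\Xi_bv_j^t=\Gamma^{1/2}PZ\alpha_j^t+\Gamma w_j^t. \tag{13}$$

Let $Z'$ consist of the last $d'-B$ rows of $Z$. By Fact A.1, except with probability $e^{-K^3}$ we have $\|PZ\|\le3\sqrt B$ and $Z'^\top Z'/d'=\mathrm{Id}+\varepsilon$. The bound $\|W\|\le C\sqrt n$ gives
$$\langle v_j^t,v_k^s\rangle=|C_j^t\cap C_k^s|+\varepsilon n,\qquad\|\Xi_bv_j^t\|\le Cn,\qquad\|POv_j^t\|\le\varepsilon\sqrt n .$$
Taking inner products of the last $d'-B$ coordinates in (12) now yields
$$\langle\alpha_j^t,\alpha_k^s\rangle=|C_j^t\cap C_k^s|+\varepsilon n .$$

By (13), $\|w_j^t\|\le Cn$. Also $\|\Gamma-\mathrm{Id}\|\le B\log n/\sqrt{d'}$. Replacing $\Gamma$ by $\mathrm{Id}$ in (13) therefore costs $\varepsilon\sqrt n$. This proves (6) with $\alpha$ in place of $u$, where the offsets are the coefficients of $w_j^t$.

Finally, let $\alpha$ be the square matrix with columns $\alpha_j^t$, and write $\alpha=U(\alpha^\top\alpha)^{1/2}$ with $U$ orthogonal. Let $\Sigma$ be the matrix on the right of (5), and put $u=U\Sigma^{1/2}$. Then (5) holds exactly. Since $\|u-\alpha\|\le\varepsilon\sqrt n$, (6) is preserved. ∎

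### B.2 Proof of Lemma 3.4

The vector with coordinates $\zeta_j^t=\langle g,u_j^t\rangle+\beta_j^t$ is Gaussian, with mean $\beta$ and nonsingular covariance $\Sigma$. The itinerary $(j_0,j_1,\dots)$ is a function of $j_0$ and $\zeta$, so its law is smooth in $\beta$.

The coordinate $\zeta_k^s$ enters only the comparison at step $s$. Thus the event that a given itinerary occurs is increasing in $\zeta_k^s$ if $j_s=k$, and decreasing otherwise. The derivatives in $\beta_k^s$ of the probabilities of the first kind sum to $\chi_k^s$. Those of the second kind sum to $-\chi_k^s$. This proves the first claim. It also shows that $|\partial p_j^t/\partial\beta_k^s|\le\chi_k^s$.

Gaussian integration by parts gives
$$\sum_{s,k}\Sigma_{(t,j),(s,k)}\frac{\partial p_j^t}{\partial\beta_k^s}=\mathbb E\big[\langle g,u_j^t\rangle\mathbf 1\{j_t=j\}\big].$$
Terms with $s>t$ vanish because $j_t$ does not depend on later coordinates. Terms with $s=t$ and $k\ne j$ vanish because clusters are disjoint. The diagonal term is $(c_j^t+1)\chi_j^t$.

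For a standard Gaussian $Y$ and any event $\mathcal E$,
$$\mathbb E[|Y|\mathbf 1_{\mathcal E}]\le\min\{1,\ 3\sqrt{\log n}\,\mathbb P(\mathcal E)+n^{-4}\}.$$
This proves (7). Since $\sum_k|C_j^t\cap C_k^s|=c_j^t$, we obtain
$$\max_j\chi_j^t\le c_0^{-1/2}+\sum_{s<t}\max_k\chi_k^s ,$$
and the last claim follows by induction. ∎

### B.3 Proof of Lemma 3.5

**Step 1: Uniformity over rules.** A *linear rule* starts from $(g,z,j_0)$. At step $t$, it lets $j_t$ be the smallest maximizer, over a prescribed subset of $[K]$, of affine functions of
$$\phi_t=(g,\mathbf e_z,\mathbf e_{j_0},\dots,\mathbf e_{j_{t-1}}).$$
The block rule with signal $\beta(z)$ is linear. A *test* is the event that, for some linear rule and some $t\le T+1$, the vector $\phi_t$ lies in a given intersection of at most $2K$ half-spaces.

Fix $2B$ inputs. Once their choices before step $t$ are fixed, their choices at step $t$ are determined by the subset and by $K^2$ half-spaces in dimension at most $4KT$. Tests therefore select at most
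$$(T+1)\,2^{KT}(2B+1)^{(4KT+1)(K^2T+2K)}\le e^{K^4}$$
subsets. The triples $(g_i,z_i,J_i^0)$, $i\in b$, are i.i.d. By Fact A.3, except with probability $e^{-K^3}$,
$$\text{every test has frequency in }b\text{ within }K^{-27}\text{ of its probability.} \tag{14}$$
Because (14) is uniform, it applies to the realized rule, although that rule depends on the $g_i$.

**Step 2: Small clusters.** The $r$-th sample to choose $j$ in sweep $t$ sees $c_j^{t,b}\ge r-B$, since earlier choosers remain until the next sweep. Hence at most $KT(c_0+B)\le2KTc_0$ samples ever make a small choice. This count includes samples that stay because they are alone.

**Step 3: Near-ties.** Deleting the block from a cluster of size at least $c_0$ changes the averages in (3) by $O(B\log n/c_0)$. Suppose that a sample has followed the rule so far. By (3), (6) and (11), its scores for non-small clusters equal $f_j^t$ up to an error $\eta=\varepsilon/\sqrt n$.

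The sample therefore follows the rule again, unless it makes a small choice or some $k\ne j_t$ has $f_k^t+2\eta\ge\max_jf_j^t$. For fixed $(t,k)$, the latter event is the difference of two nested tests. Its probability is the increase of $p_k^t$ when $\beta_k^t$ is raised by $2\eta c_k^t$, averaged over labels. By Lemma 3.4 this is at most $2^{T+1}\eta n/\sqrt{c_0}=\varepsilon$.

By (14), near-ties affect at most $nKT(2K^{-27}+\varepsilon)\le c_0$ samples. This proves the first claim. Applying (14) to the tests $\{z=\ell,\ j_t=j\}$ gives (8). ∎

We record two consequences of (14) for the initial partition. Each half of $[n]$ initially has at most $m$ samples in any cluster. Also, the run does not stop at time zero. Processing a block increases $D$ by at most $4B$, so
$$D+K^2B\le2n/K^{14}. \tag{15}$$

### B.4 Proof of Lemma 3.6

Put $\Lambda_h=(\log n)^{2h}$. We show by induction that no cluster is chosen more than $\Lambda_hm$ times in the $h$-th half-sweep, for $h\le2T$. The initial assignment provides the base case. Write $\Lambda=\Lambda_{h-1}$ and $\Lambda'=\Lambda_h$, and abbreviate $C_j^{t,b}$ to $C_j$ for the block being visited.

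Fact A.2, applied to all sets of each size, gives
$$|\overline W(I,I)|\le2.2\sqrt{\log K/|I|}\qquad(|I|\ge m/4). \tag{16}$$
For clusters of such sizes, (11) and (15) show that the signal is negligible. The score of sample $i$ for cluster $j$ is
$$\overline W(i,C_j)-\tfrac12\overline W(C_j,C_j)+o(n^{-1/2}). \tag{17}$$

**Step 1: Many clusters have moderate size.** The half that is not being visited has at most $\Lambda m$ samples in any cluster. So at least $K/(4\Lambda)$ clusters contain $m/4$ or more of its samples. At most $K/(8\Lambda)$ clusters are larger than $8\Lambda m$.

For each block, let $\mathcal J$ consist of the first $K'=\lfloor K/(8\Lambda)\rfloor\ge K^{0.95}$ clusters with $m/4\le c_j\le8\Lambda m$. Define
$$Y_{ij}=(c_j+1)^{-1/2}\sum_{i'\in C_j}W_{ii'} .$$

**Step 2: Almost every sample has a good option.** Suppose that $R$ samples in the half-sweep have $\sum_{j\in\mathcal J}Y_{ij}<-K'$. Summing over them gives a matrix $\Theta$ with $\langle\Theta,W\rangle\le-RK'$ and $\|\Theta\|_F^2\le RK'$.

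This matrix is determined by the choice of half, the partitions at the beginning and end of the possibly stopped half-sweep, and the set of $R$ samples. Fact A.2 with $L=3n\log K$ gives $R\le C\Lambda m\log K$.

Next consider samples for which the average of $Y_{ij}$ over $\mathcal J$ is at least $-1$, but the maximum is below $y=1.2\sqrt{\log K}$. Suppose that such a sample follows its block rule. By (6), the variables
$$\widetilde Y_j=(c_j+1)^{-1/2}\Big(\langle g,u_j^t\rangle+\sum_{s<t}o_j^t(s,j_s)\Big),\qquad j\in\mathcal J,$$
have average at least $-2$ and maximum at most $y+1$. This event is a test.

To bound its probability, substitute a fixed sequence for $(j_0,\dots,j_{t-1})$. By (5), the $\widetilde Y_j$ become independent Gaussians of variance one. If their means average less than $-3$, the event has probability at most $e^{-K'/2}$. Otherwise, log-concavity of the Gaussian distribution function $\Phi$ bounds its probability by
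$$\Phi(y+4)^{K'}\le\exp(-K'K^{-0.75})\le\exp(-K^{0.2}).$$
A union bound over at most $K^T$ sequences gives probability at most $K^{-20}$. By (14) and Lemma 3.5, at most $m$ samples are of this kind.

Thus all but $C\Lambda m\log K=o(\Lambda'm)$ samples have $Y_{ij}\ge y$ for some $j\in\mathcal J$. By (16) and (17), their best score is at least $(\Lambda m)^{-1/2}$. Call these samples *regular*.

**Step 3: A large cluster cannot match these scores.** Suppose that cluster $j$ is chosen more than $\Lambda'm$ times. Among its choosers with ranks between $\Lambda'm/2$ and $\Lambda'm$, take $R=\lceil\Lambda'm/3\rceil$ regular ones. Each sees $c_j\ge\Lambda'm/3$. By (16) and (17), each has $\overline W(i,C_j)\ge\frac12(\Lambda m)^{-1/2}$.

Summing gives a matrix $\Theta$ with $\|\Theta\|_F^2\le2$ and $\langle\Theta,W\rangle\ge R/(2\sqrt{\Lambda m})$. It is determined by the choice of half and by three sets of size at most $\Lambda'm$: the cluster at the start of the half-sweep, its first $\Lambda'm$ choosers, and the selected samples.

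Fact A.2 gives $\langle\Theta,W\rangle\le C\sqrt{\Lambda'm\log n}$. Hence $\Lambda'\le C\Lambda\log n$, which contradicts $\Lambda'=\Lambda\log^2n$. ∎

### B.5 Proof of Lemma 3.7

We have $|\beta_k^{s,b}(\ell)|\le\kappa(D_{k\ell}+B)$. Integrating the first bound of Lemma 3.4 along a segment gives, for all $t$, $\ell$ and $\theta\in[0,1]$,
$$B\sum_{b,j}\big|p_j^{t,b}(\theta\beta^b(\ell))-p_j^{t,b}(0)\big|\le2T\kappa\chi\sum_k(D_{k\ell}+B). \tag{18}$$
Together with (8) and (15), this yields
$$\sum_b\big|Bp_j^{t,b}(\theta\beta^b(\ell))-n_j^{t,b}\big|\le E:=K^3c_0+8T\kappa\chi\,n/K^{14}.$$

Fix $\theta$ and $\ell$, and let $S_t=\max_jB\sum_b\chi_j^{t,b}$. We multiply (7) by $B$ and sum over the blocks in which $(t,j)$ is not small.

**The first term.** In such a block, the $r$-th chooser of $j$ sees $c_j^{t,b}\ge\max\{c_0,r-B\}\ge r/2$. By Lemma 3.6,
$$B\sum_b\frac{p_j^{t,b}}{\sqrt{c_j^{t,b}}}\le\sum_{r\le2m(\log n)^{4T}}\sqrt{\frac2r}+\frac E{\sqrt{c_0}}\le4(\log n)^{2T}\sqrt m+\frac E{\sqrt{c_0}} .$$

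**The second term.** Put $w_i=\max_b\mathbf 1\{i\in C_j^{t,b}\}/c_j^{t,b}$. Suppose that $i\in C_j^{t,b}$.

If $i$ precedes $b$ and was the $r$-th chooser of $j$, then $c_j^{t,b}\ge r$. If $i$ follows $b$, it belonged to the cluster at the start of the sweep. If it is the $r$-th such member counted from the end, then again $c_j^{t,b}\ge r$. Consequently
$$\sum_iw_i\le2\sum_{r\le n}1/r\le3\log n .$$

During an earlier sweep $s$, sample $i$ occupies only the clusters $J_i^{s-1}$ and $J_i^s$. Therefore
$$B\sum_{b,k}\frac{|C_j^{t,b}\cap C_k^{s,b}|}{c_j^{t,b}}\chi_k^{s,b}\le\sum_iw_i\cdot2S_s\le6(\log n)S_s .$$

**Closing the bound.** We have shown that
$$S_t\le16\sqrt{\log n}\Big((\log n)^{2T}\sqrt m+\frac E{\sqrt{c_0}}\Big)+6\log n\sum_{s<t}S_s .$$
Solve this recursion and maximize over $t,\theta,\ell$. Since $E/\sqrt{c_0}\le\sqrt m+8TK^{-5/2}\chi$, we get
$$\chi\le(7\log n)^T\big(2(\log n)^{2T}\sqrt m+8TK^{-5/2}\chi\big).$$
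The quantity $\chi$ is finite by Lemma 3.4. By (4), its coefficient on the right is below $1/2$. The lemma follows. ∎

### B.6 Proof of Theorem 3.8

At any time, every block except the current one is in the state produced by some sweep $t\ge0$. Hence
$$D_{j\ell}\le B+\sum_{t\ge0}\sum_b|n_{j\ell}^{t,b}-n_j^{t,b}/K| .$$
Replace the counts by probabilities using (8), and compare every class with the rule at $\beta=0$. Summing over $j,\ell$ and using (18),
$$\begin{aligned}
D&\le K^2B+2(T+1)K^4c_0+\frac{2B}K\sum_{\ell,t,b,j}\big|p_j^{t,b}(\beta^b(\ell))-p_j^{t,b}(0)\big|\\
&\le K^2B+2(T+1)K^4c_0+\frac{4T^2\kappa\chi}K\,(D+K^2B).
\end{aligned}$$
By Lemma 3.7, (1) and (4),
$$4T^2\kappa\chi/K\le4T^2(\log n)^{4T}\lambda\le1/2 .$$
Thus $D\le2K^5c_0=2n/K^{15}<n/K^{14}$. The run was therefore not stopped early, and the stated bound holds for all $T$ sweeps.

The events from Lemma 3.1 and Fact A.2 used in this appendix concern only the data. The events from Appendix B.1 and (14) fail with total probability at most $2ne^{-K^3}$ for each initial partition. A union bound covers $e^K$ restarts. ∎

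## C. Proofs Above the Threshold

Bernstein's inequality shows that w.h.p., for all intervals $I\subseteq[n]$ and all $j,\ell$,
$$\begin{aligned}
|\{i\in I:J_i^0=j,\ z_i=\ell\}|&=|I|/K^2+O(\sqrt{n\log n}),\\
\Big|\sum_{i\in I,\ J_i^0=j}h_{i\ell}\Big|&\le C\big(\sqrt{|I|\log n}/K+\log n\big).
\end{aligned} \tag{19}$$
The martingale estimates below are applied up to the first time that one of the required high-probability bounds fails.

### C.1 Proof of Lemma 3.9

Let $U_j=\{i'\ge i:J_{i'}^0=j\}$. Let $\mathcal F_i$ be generated by:

- the centers and the initial partition;
- the triples $(z_{i'},h_{i'},\Xi_{i'})$ for $i'<i$;
- for each $j$, the sum of the rows of $\Xi$ over $U_j$, and the unordered multiset of pairs $(z,h)$ over $U_j$.

These σ-fields increase and determine all earlier decisions. Put $U=U_{J_i^0}$. By (19), $|U_j|\ge m/3$ for every $j$.

Given $\mathcal F_i$, the pair $(z_i,h_i)$ is uniform in the multiset over $U$. Independently, $\Xi_i$ is Gaussian, with mean the average row over $U$ and covariance $(1-1/|U|)\mathrm{Id}$.

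Equation (3) gives (10) with
$$\zeta_j=\sqrt m\,\big(\overline W(i,C_j)-\tfrac12\overline W(C_j,C_j)\big).$$
Here we keep $i$ in its own cluster, which affects only the error term. The cluster sums are $\mathcal F_i$-measurable, so $\zeta$ is an affine function of $\Xi_i$. The covariance estimate follows from $\|W\|\le C\sqrt n$.

The conditional mean is obtained by replacing $\overline W(i,C_j)$ with $\overline W(U,C_j)$. Condition on the initial partition and apply Fact A.2. For arbitrary sets $C_j$ of a given size, take $L=2|C_j|\log n$. For early partitions, take $L=m/\log^8n$. These choices give the two bounds on the means. ∎

### C.2 Choice Probabilities

**Lemma C.1.** *Let $\zeta$ be Gaussian with means $O(\log^{-4}n)$, variances $1+O(\log^{-10}n)$, and off-diagonal covariances $\varepsilon$. Let $Q_j(y)$ be $K$ times the probability that $j$ maximizes $\zeta_j+y_j/a$. Fix a constant $R$.*

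1. *If $\|y\|_\infty\le2$, then $-\partial_kQ_j=K^{-1}\big(1+O(\|y\|_\infty+\log^{-3}n)\big)$ for $k\ne j$, and $\sum_k\partial_kQ_j=0$.*
2. *If at least $K/3$ coordinates of $y$ lie in $[-R,R]$, there is $w\in[0,C_R]$ such that $Q_j=we^{y_j}+o(1)$, uniformly over all $j$ with $y_j\le R$.*
3. *If $y_j\ge0$ and $y_k\le R$ for all $k\ne j$, then $Q_j\ge c_R\min\{e^{y_j/2},K\}$.*

**Proof.** Deleting the off-diagonal covariances changes the density and its gradient by $\varepsilon$ in $L^1$. We may therefore assume independence. Let $\phi_j,\Phi_j$ be the density and distribution function of the $j$-th score, and let $\phi$ be the standard density.

For part 1,
$$-\partial_kQ_j=\frac Ka\int\phi_j\phi_k\prod_{l\ne j,k}\Phi_l .$$
For standard scores the integrand is $\psi=\phi^2\Phi^{K-2}$, and integration by parts gives $\int\psi=a/(K(K-1))$. Put $r=C(\|y\|_\infty/a+\log^{-4}n)$. For $|u|\le10a$, the actual integrand lies between $e^{-Car}\psi(u-r)$ and $e^{Car}\psi(u+r)$. The tails contribute $O(K^{-50})$. This proves the estimate. The identity follows because a common shift does not change the winner.

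For part 2, write $Q_j=K\int\phi_j\prod_{k\ne j}\Phi_k$. For fixed $\eta>0$, the range $u>(1+\eta)a$ contributes $o(1)$ by the Gaussian tail bound. The range $u<(1-\eta)a$ contributes $o(1)$ because of the $K/3$ bounded coordinates. Let $\eta\to0$ slowly. On the remaining range, $\Phi_j=1-o(1)$ and $\phi_j=(e^{y_j}+o(1))\phi$. Take $w=K\int\phi\prod_k\Phi_k$ over this range. Summing over the bounded coordinates and using $\sum_jQ_j=K$ bounds $w$.

For part 3, recall that $a=\Phi^{-1}(1-1/K)+O(1/a)$. With probability at least $1/2$, all the other scores are below $a+C_R/a$. Now apply
$$1-\Phi(u-r)\ge(1-\Phi(u))e^{ur-r^2/2}$$
with $u=a+C'_R/a$ and $r=y_j/a\le a$. If $y_j\ge a^2$, the winning probability is bounded below by a constant. ∎

### C.3 Proof of Proposition 3.10

Put $\gamma=a\lambda/n$, so that $X=\gamma K^2M$, and measure time by $s=\gamma i$. The row sums of $X$ vanish, and its column sums are constant in time. Put $\nu=\gamma K\sqrt n$, which lies in $[n^{-1/2},n^{-1/7}]$. Let $\|X\|_\infty$ be the largest absolute entry, and let $\|X\|_{\rm av}$ be the largest average of $|X_{j\ell}|$ over a row or a column.

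**Step 1: The initial table.** By Fact A.4, $X(0)/\nu$ is w.h.p. within $\varepsilon$ of a standard Gaussian matrix with its row means removed. Put $\omega=X(0)/(\nu\sqrt{2\log K})$.

Call a cell *high* if $\omega_{j\ell}\ge1+\delta$, and *low* otherwise. Call it *top* if $\omega_{j\ell}\ge1+2\delta$ and its row and column contain no other high cell. A standard Gaussian exceeds $x\sqrt{2\log K}$ with probability $K^{-x^2+o(1)}$. Hence, w.h.p.:

- $\|\omega\|_\infty\le2$, $\|X(0)\|_{\rm av}\le\nu$, and the column means of $X$ are $O(\nu/\log^3n)$;
- there are at most $K^{1-\delta}$ high cells, and at most $2/\delta$ in any row or column;
- there are at least $K^{1-5\delta}$ top cells.

For the last point, the number of cells above $1+2\delta$ is $K^{1-4\delta-4\delta^2+o(1)}$. By Markov's inequality, a vanishing fraction of them share a row or column with another high cell.

Visit $i$ changes $X_{j\ell}$ by $\gamma K^2(\mathbf 1\{J_i^1=j\}-\mathbf 1\{J_i^0=j\})h_{i\ell}$. Define
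$$H_{j\ell}=K^2\,\mathbb E[\mathbf 1\{J_i^1=j\}h_{i\ell}\mid\mathcal F_i].$$
By (19) and Azuma's inequality, uniformly over all entries and all $s\le\log n$,
$$X(s)=X(0)+\int_0^sH+o(1). \tag{20}$$
While all choice probabilities given $h_i$ are $O(1/K)$, Freedman's inequality improves the error to
$$O\big(\nu\log n/\sqrt\lambda+\nu K\log n/\sqrt n\big)=o(\nu).$$
While each cluster is chosen with conditional probability $O(1/K)$, it changes by $O(m\log n/\lambda+\sqrt{n\log n})$ samples, so the partition remains early.

**Step 2: Linear growth.** Suppose that $\|X\|_\infty\le1$. Then $\pi_j\le1/\lambda$, and we absorb $\pi_j/a$ into the mean of $\zeta_j$. Put $\eta=\|X\|_\infty+\log^{-3}n$.

The error in (10), multiplied by $a$, is $O(\nu/\log^3n)$. By monotonicity of the winning event and Lemma C.1(1), when $z_i=\ell$,
$$K\,\mathbb P(J_i^1=j\mid\mathcal F_i,z_i,h_i)=Q_j(0)+X_{j\ell}+O\big(\eta(|X_{j\ell}|+\|X\|_{\rm av}+\nu)\big).$$
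Multiply by $Kh_i$ and average over $U$. By (19), the term $Q_j(0)=O(1)$ contributes $O(K\sqrt{\log n/n})=O(\eta\nu)$. Since the row sums vanish,
$$H_{j\ell}=X_{j\ell}+O\big(\eta(|X_{j\ell}|+\|X\|_{\rm av}+\nu)\big),$$
with absolute constants.

Choose a small constant $\theta=\theta(\delta)$, and define $s_0\le\frac12\log n$ by $\nu\sqrt{2\log K}\,e^{s_0}=\theta$. Let $Z=e^{-s}X$. As long as $s\le s_0$, $\|Z\|_\infty\le3\nu\sqrt{2\log K}$ and $\|Z\|_{\rm av}\le2\nu$, we have $\int\eta\le3\theta+o(1)$. Grönwall's inequality then gives
$$|Z_{j\ell}(s)-Z_{j\ell}(0)|\le C\theta\,(|Z_{j\ell}(0)|+\nu).$$
For small $\theta$, the two assumed bounds on $Z$ therefore persist until $s_0$. At that time,
$$\|X-\theta\omega\|_\infty\le\delta\theta/10,\qquad\|X\|_{\rm av}=o(1). \tag{21}$$

**Step 3: Bounded rates.** Restart the clock at $s_0$. From now on, constants may depend on $\delta$.

The solution $\varphi_s(x)$ of $\dot\varphi=e^\varphi-1$ starting at $x>0$ blows up at time $-\log(1-e^{-x})$, which decreases strictly with $x$. Choose $s_*$ strictly between the blow-up times for $\theta(1+1.8\delta)$ and $\theta(1+1.2\delta)$. Put
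$$R=1+\varphi_{s_*}(\theta(1+1.2\delta)).$$
We follow the run until $s_*$, stopping earlier if a low cell exceeds $R$ or the partition ceases to be early.

Let $q_{j\ell}=K^2\,\mathbb P(z_i=\ell,\ J_i^1=j\mid\mathcal F_i)$ and $\overline q_j=K^{-1}\sum_\ell q_{j\ell}$. Equation (20) becomes
$$X_{j\ell}(s)=X_{j\ell}(0)+\int_0^s(q_{j\ell}-\overline q_j)+o(1),\qquad\frac1K\sum_jq_{j\ell}=1+\varepsilon. \tag{22}$$
In particular, all entries are $O(K)$.

At least half of the rows have $\int\overline q_j\le3s_*$, and at least $K/3$ of these contain no high cell. In those rows all entries are bounded and $\pi_j=o(1)$. Lemma C.1(2) therefore gives, for every low cell,
$$q_{j\ell}=w_\ell e^{X_{j\ell}-\pi_j}+o(1),\qquad0\le w_\ell\le C. \tag{23}$$
Each row has boundedly many high cells, and $q_{j\ell}\le2K$. Thus $\overline q_j\le C$ for every $j$. It follows that the partition stays early, low cells stay above $-C$, and $\pi_j\le CK/\lambda$. In rows without high cells, $\pi_j=o(1)$.

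**Step 4: Normalization.** Call a class *locked* once one of its high cells has reached $K/\log n$. That cell stays above $K/\log n-C$, which is much larger than every $\pi_j$. The low cells of a locked class therefore have $q_{j\ell}=o(1)$, and can subsequently increase by only $o(1)$.

Before a class locks, (22) bounds $\int q_{j\ell}$ by $K/\log n+C$ for each of its high cells. Hence, up to its locking time,
$$\int\Big|1-\frac1K\sum_{j:\,(j,\ell)\text{ low}}q_{j\ell}\Big|=o(1).$$

Let $r(s)$ be the maximum, over unlocked classes, of $K^{-1}\sum_{j:\,(j,\ell)\text{ low}}|X_{j\ell}|$. For an unlocked class, (23) and the last display give
$$\int_0^s|w_\ell-1|+\int_0^s\frac1K\sum_j|q_{j\ell}-1|\le C\int_0^sr+o(1).$$
Only $o(K)$ classes can lock, so the same bound holds for $\int_0^sK^{-1}\sum_j|\overline q_j-1|$. By (21) and (22), $r(s)\le o(1)+C\int_0^sr$. Thus $r=o(1)$. For every low cell, up to the locking time of its class,
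$$\int|q_{j\ell}-e^{X_{j\ell}-\pi_j}|=o(1). \tag{24}$$

**Step 5: Low cells stay bounded.** Let $\overline X_j$ be the average of row $j$ over the $(1-o(1))K$ classes with no high cell. The average of $q_{j\ell}$ over these classes is at most $\overline q_j+o(1)$. So (22) gives $\overline X_j\le o(1)$.

For a low cell of an unlocked class, put $Y=X_{j\ell}-\overline X_j$. The term $\overline q_j$ cancels from its equation. By (24) and Jensen's inequality,
$$\begin{aligned}
Y(s)&\le Y(0)+\int_0^se^{\overline X_j-\pi_j}(e^Y-1)+o(1)\\
&\le\theta(1+1.2\delta)+\int_0^s(e^Y-1)_+ .
\end{aligned}$$
Comparison with $\varphi$ gives $Y\le R-1$. Together with Step 4, this shows that every low cell stays below $R-1+o(1)$. The run therefore reaches time $s_*$ without stopping.

**Step 6: Top cells escape.** Let $(j,\ell)$ be top, and fix a large constant $R'$. Until $X_{j\ell}$ reaches $R'$, its class is unlocked and $\pi_j=o(1)$. Lemma C.1(2) extends (23) and (24) to this cell.

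All rates in row $j$ are bounded during this period. Apply Grönwall's inequality to the average of $|X_{j\ell'}|$ over classes with no high cell, using (21), (22) and (24). That average stays $o(1)$, and $\int|\overline q_j-1|=o(1)$. Thus
$$X_{j\ell}(s)=X_{j\ell}(0)+\int_0^s(e^{X_{j\ell}}-1)+o(1),\qquad X_{j\ell}(0)\ge\theta(1+1.9\delta).$$
The cell reaches $R'$ before the blow-up time $s_1<s_*$ for the starting point $\theta(1+1.8\delta)$.

Afterwards $\pi_j=o(X_{j\ell})$, and Lemma C.1(3) gives
$$q_{j\ell}-\overline q_j\ge c\min\{e^{X_{j\ell}/4},K\}-C,$$
with constants independent of $R'$. If $R'$ is large enough, the cell reaches $4\log K$ within a further time $(s_*-s_1)/2$. It is then at least $cK$ at time $s_*$. All other cells in its row and column are low, and hence bounded. The corresponding visit satisfies $i_0\le\gamma^{-1}\log n=o(n)$. ∎

### C.4 Proof of Theorem 3.11

Put $M_0=1/(\gamma K)=m/(a\lambda)$. By (9), $\sqrt{n\log n}=\varepsilon M_0$. For each cell from Proposition 3.10, $M_{j\ell}(i_0)$ is of order $M_0$, and the other entries of its row and column are $O(M_0/K)$.

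For $i_0\le i\le n/2$, let $u=(i-i_0)/K$. Let $P_k\in\mathbb N^K$ count, by class, the samples that have chosen $k$ since $i_0$, and let $|P_k|$ be their total number. By (19), every entry of $P_k$ is at most $u+\varepsilon M_0$, and
$$M_k=M_k(i_0)+P_k-\frac{|P_k|}K\mathbf 1+\varepsilon(M_0+u). \tag{25}$$

Call cluster $k$ *crowded* if $|P_k|>\sqrt K(M_0+u)$ at some time. Since $\sum_k|P_k|=Ku$, each dyadic range of $M_0+u$ contributes at most $2\sqrt K$ crowded clusters. There are $O(\sqrt K\log n)$ in total. So at least $K'=K^{1-5\delta}/2$ of the selected cells lie in clusters that are not crowded.

Fix such a cell $(j,\ell)$. We show by induction that every sample of class $\ell$ visited between $i_0$ and $n/2$ chooses $j$. Put $V=M_{j\ell}(i_0)+u$, which is of order $M_0+u$. By Lemma 3.9, w.h.p. all the $\zeta_k$ are $O(\sqrt{\log n})$ throughout. The scores of the next sample of class $\ell$, divided by $\kappa$, are therefore
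$$\frac{M_{k\ell}}{c_k}-\frac{\|M_k\|^2}{2c_k^2}+O\Big(\frac{V\log n}{Km}\Big).$$
For $k\ne j$, the induction hypothesis and (25) give $M_{k\ell}\le CV/K$. Since $c_k\ge m/3$, the score is at most $CV\log n/(Km)$.

For cluster $j$, consider the nonnegative vector $P=P_j+M_{j\ell}(i_0)\mathbf e_\ell$. Its entries are at most $(1+o(1))V$, with equality at $\ell$. Their sum is at most $c_j$, because the cluster also has $m/3$ unvisited members. By (25), $M_j$ differs from the projection of $P$ onto $\mathbf 1^\perp$ by $O(V/K)$ in each entry. Since $j$ is not crowded,
$$M_{j\ell}=(1+o(1))V,\qquad\|M_j\|^2\le(1+o(1))Vc_j,\qquad c_j\le\sqrt K\,m .$$
The score of $j$ is thus at least $V/(3\sqrt K\,m)$. It exceeds every other score, which completes the induction.

After $\lfloor n/2\rfloor$ visits, each of these clusters contains at least $m/3$ members of its class. By Cauchy–Schwarz, summing over these clusters,
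$$\mathrm{Pur}\ge\frac1n\sum_j\frac{(m/3)^2}{c_j}\ge\Big(\frac{K'm}{3n}\Big)^2=\frac{K^{-10\delta}}{36}.$$

Finally, Lemma 3.1 gives, uniformly over all partitions,
$$\frac\Psi{\kappa n}=\mathrm{Pur}-\frac1K+\varepsilon+O\Big(\frac{K\|W\|}{\kappa n}\Big)=\mathrm{Pur}+O(K^{-1/2}).$$
Since $\Psi$ never decreases and $10\delta<1/2$, the purity remains at least $K^{-11\delta}$ until termination. ∎
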